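# Optimal Rates for Stochastic Optimization Methods Under Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Seiler and Rantzer certify linear rates for SAGA, Finito and SDCA from two quadratic constraints, one on the objective and one on each of its $n$ components. We determine how fast an arbitrary randomized method can converge under these constraints. For an explicit number $K$, the optimal number of oracle calls per unit of $\log(1/\epsilon)$ lies between $K$ and $K+n+1$. For condition numbers $\kappa\ge2$ it is of order $n/\log(1+n/K)$, with leading constant one when $n/K$ tends to zero or infinity. Without individual convexity, full gradient descent is asymptotically optimal for $n\le\kappa$, and the known rate of dual-free SDCA is asymptotically optimal for $\kappa\ll n\ll\kappa^2$. The lower bound hides the minimizer behind smoothed medians and holds even if the oracle returns derivatives of all orders. Finally, we show that Lipschitz continuity of the component gradients, which the two constraints do not capture, lowers the optimal cost to $\Theta(\sqrt n\,\kappa)$ when $\kappa\gtrsim\sqrt n$.

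## 1. Introduction

A convergence proof applies to every function that satisfies the inequalities it uses. The hardest such function therefore limits all proofs from those inequalities, for every algorithm. We compute this limit for the finite sum problem

$$\min_{x\in\mathbb R^p}\ g(x):=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

SAGA (Defazio et al., 2014a), Finito (Defazio et al., 2014b) and dual-free SDCA (Shalev-Shwartz, 2016) solve (1) at a linear rate. Building on Lessard et al. (2016), Hu, Seiler and Rantzer (2017) modeled these methods as jump systems and analyzed them with one linear matrix inequality (LMI). The LMI uses two sector constraints, both comparing a point with the minimizer. It gives complexities of order $(n+\kappa)\log(1/\epsilon)$ with individual convexity and $(n+\kappa^2)\log(1/\epsilon)$ without it. They also proposed designing faster methods by optimizing the system matrices subject to the LMI. This raises the question of how much any design can gain.

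For one function, Lessard and Seiler (2020) showed that no linear time-invariant method has a better certified rate than gradient descent under a sector constraint. Guille-Escuret et al. (2022) proved that gradient descent is exactly optimal among deterministic first-order methods on a closely related class. Neither result covers randomization or finite sums.

The known finite sum lower bounds concern smooth components and do not identify leading constants. Their main terms are $\sqrt{n\kappa}$ for convex components (Woodworth and Srebro, 2016), $n^{3/4}\sqrt\kappa$ for a strongly convex average under mean-square smoothness (Zhou and Gu, 2019), and $\sqrt n\,\kappa$ under the Polyak–Łojasiewicz (PL) inequality (Peng et al., 2026). At $n=\kappa$, none exceeds $\kappa^{3/2}$, while the LMI bound without individual convexity is of order $\kappa^2$.

We prove the following results.

1. We find the optimal rate under the two constraints. The upper and lower bounds on the cost differ by at most $n+1$ calls per unit of $\log(1/\epsilon)$. We also obtain the sharp leading term in the big data regime.
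2. We give a damped minibatch variant of SAGA that attains the upper bound. Its batch size is determined by the ratio of the multipliers of the two constraints.
3. We bound the rate that the LMI can certify for any jump system. This shows which bounds of Hu et al. are optimal and how far the others can be improved.
4. We find the optimal order of the cost when the components are also $L$-smooth and $\kappa\gtrsim\sqrt n$. It can be smaller, by a factor of order $\sqrt\kappa$, than anything provable from the two constraints.

The functions in our main lower bound are infinitely differentiable, but need not be convex or $L$-smooth. That bound describes the hypotheses of the LMI theorem, and it does not conflict with acceleration on smooth convex sums. Our lower bounds use dimensions that grow with the number of calls.

Section 2 defines the problem class and the cost. Section 3 describes the method. Section 4 states the results and compares them with known rates. Section 5 contains the proofs, and Section 6 lists the remaining questions.

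## 2. Preliminaries

### 2.1 Notation and Background

Fix $n\ge1$, $0<m<L$ and $-m\le\gamma\le L$, and put $\kappa=L/m$. Logarithms are natural, and $\operatorname{avg}$ denotes the average over $i=1,\dots,n$. Given a stationary point $x^*$ of $g$, write

$$e=x-x^*,\qquad d_i=\nabla f_i(x)-\nabla f_i(x^*),\qquad \bar d=\operatorname{avg}d_i=\nabla g(x).$$

The class $\mathcal Q=\mathcal Q(n,m,L,\gamma)$ consists of the tuples of continuously differentiable functions, in any dimension, for which $g$ has a stationary point $x^*$ and, for all $x$ and $i$,

$$\langle\bar d-me,\ Le-\bar d\rangle\ge0,\tag{2}$$

$$\langle d_i+\gamma e,\ Le-d_i\rangle\ge0.\tag{3}$$

These are the constraints of Hu et al. (2017, Theorem 1). For $L$-smooth components, they take $\gamma=-m$ under $m$-strong convexity, $\gamma=0$ under convexity, and $\gamma=L$ otherwise. Completing squares gives $\langle\bar d,e\rangle\ge m\|e\|^2$ and $\|d_i\|\le L\|e\|$. In particular, $x^*$ is the unique minimizer of $g$.

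Our results are expressed through

$$\boxed{\ K=\max_{m\le c\le L}\frac{(L-c)\,\min\{n(c-m),\ c+\gamma\}}{c^2}.\ }\tag{4}$$

The maximum is positive and is attained in $(m,L)$.

### 2.2 Randomized Methods and Their Cost

An oracle call at $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. A method chooses its calls, its stopping time and its output $\hat x$ as measurable functions of a random seed and the earlier answers. There is no restriction on memory, sampling or query points.

Let $N(\epsilon)$ be the infimum of the worst-case expected number of calls, over methods satisfying $\mathbb E\|\hat x-x^*\|^2\le\epsilon\|x^*\|^2$ throughout $\mathcal Q$. The class is translation invariant, so restarting gives $N(\epsilon\epsilon')\le N(\epsilon)+N(\epsilon')$. By monotonicity and subadditivity, the *optimal cost*

$$\mathsf C=\lim_{\epsilon\to0}\frac{N(\epsilon)}{\log(1/\epsilon)}$$

exists. A method with one call per iteration and mean-square error $O(\rho^{2k})$ has cost at most $1/\log(\rho^{-2})\le1/(1-\rho^2)$.

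## 3. A Damped Minibatch Method

We will weight (2) by $n(1-t)$ and the average of (3) by $t$. Define

$$\nu=n(1-t)+t,\qquad \mu=\frac{n(1-t)m-t\gamma}{\nu},\qquad K_t=\frac{\nu(L-\mu)^2}{4L\mu}.$$

Call $t\in[0,1)$ *admissible* if $\mu>0$. We always have $\mu\le m$. For admissible $t$, set

$$\alpha=\frac{2n(1-t)}{\nu(L+\mu)},\qquad\beta=\frac n{K_t+n+t},\qquad\pi=\frac{1-t}{1-\beta t}.\tag{5}$$

Start from $x=0$ and $y_i=\nabla f_i(0)$. At each iteration, form a batch $\mathcal B$ by including each index independently with probability $\pi$, and update

$$\begin{aligned}x^+&=x-\alpha\Big(\operatorname{avg}y_i+\frac1{n\pi}\sum_{i\in\mathcal B}(\nabla f_i(x)-y_i)\Big),\\ y_i^+&=y_i+\beta\,\mathbf 1_{\{i\in\mathcal B\}}\,(\nabla f_i(x)-y_i).\end{aligned}\tag{6}$$

The first line is SAGA with independent sampling (see Qian et al., 2019). The damping in the second line comes from dual-free SDCA. The tuning (5) is what makes the combination optimal. At $t=0$, the method is gradient descent with stepsize $2/(L+m)$.

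## 4. Optimal Rates Under Quadratic Constraints

### 4.1 A Unified Formula for the Optimal Cost

**Theorem 1.** *The optimal cost on $\mathcal Q(n,m,L,\gamma)$ has the following properties.*

1. *For all parameter values,*
$$K\le\frac1{\log(1+1/K)}\le\mathsf C\le K+n+1.$$
2. *For $\kappa\ge2$, the ratio of $\mathsf C$ to $n/\log(1+n/K)$ lies between two positive absolute constants. It tends to $1$, uniformly in the remaining parameters, as $n/K\to0$ and as $n/K\to\infty$.*

The proof, in Section 5.4, rests on the next two theorems. A logarithmic gain in the big data regime was found earlier, up to constants, by Hannah et al. (2018) for smooth strongly convex sums and by Peng et al. (2026) under the PL inequality.

**Theorem 2 (Upper bound).** *The infimum of $K_t$ over admissible $t$ equals $K$. For admissible $t$, put*

$$q=\frac{n(1-t)}{K_t+\nu},\qquad P=\frac t{\nu L\mu},\qquad V=\|x-x^*\|^2+P\operatorname{avg}\|y_i-\nabla f_i(x^*)\|^2.$$

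*An iteration of (6) makes $q(K_t+n+t)$ calls in expectation and satisfies $\mathbb E[V^+\mid x,y]\le(1-q)V$. Consequently,*

$$N(\epsilon)\le2n+(K_t+n+t)\log\frac{1+PL^2}\epsilon\qquad(0<\epsilon<1).$$

In the lower bounds, $x^s$ denotes the point chosen after $s$ answers, whether it is the next query or the output. A method that has stopped is regarded as querying its output repeatedly. For $1\le b\le n$, let

$$H_b=\sum_{j=0}^{b-1}(1-j/n)^{-2},\qquad\text{so that }H_1=1.$$

**Theorem 3 (Lower bound).** *Fix $k\ge1$ and $0<\tau<1$. There is a distribution on $C^\infty$ instances in $\mathcal Q$, with $\|x^*\|=1$ and $\|\nabla f_i(x^*)\|\le L\sqrt n$, on which every method satisfies the following with probability at least $1-\tau$. For all $0\le s\le k$ and $1\le b\le n$,*

$$\|x^s-x^*\|^2\ge(1-\tau)\,(1+H_b/K)^{-\lceil s/b\rceil}.$$

*This holds even if the oracle returns derivatives of all orders.*

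The construction explains formula (4). Each $d_i$ is approximately $ce$ plus a noise vector orthogonal to $e$, and the noise vectors of different components are orthogonal. Constraint (3) permits squared noise $(L-c)(c+\gamma)\|e\|^2$, and constraint (2) permits $n(L-c)(c-m)\|e\|^2$. Thus $K$ is the largest permitted noise-to-signal ratio. An observation with this ratio multiplies the precision of an estimate of $x^*$ by at most $1+1/K$. The difficulty is to produce such noise from fixed functions, so that no choice of queries cancels it.

### 4.2 Consequences for SAGA, Finito, and SDCA

**Corollary 4 (Explicit values).** *Let $K_{\rm GD}=(\kappa-1)^2/(4\kappa)$. Then $K$ is given by Table 1.*

| $\gamma$ | Range of $n$ | $K$ |
|---|---|---|
| $-m$ | all $n$ | $K_{\rm GD}$ |
| $0$ | $n\le2\kappa/(\kappa-1)$ | $nK_{\rm GD}$ |
| $0$ | larger $n$ | $\kappa(1-1/n)-1$ |
| $L$ | $n\le\kappa(\kappa+3)/(\kappa-1)$ | $nK_{\rm GD}$ |
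| $L$ | larger $n$ | $\left(\frac{(n-1)\kappa}{n+\kappa}\right)^2-1$ |

*Table 1: The value of $K$ for the three component constraints.*

*Proof.* The function $(L-c)(c-m)/c^2$ increases up to $c_1=2mL/(L+m)$, where it attains its maximum $K_{\rm GD}$. This settles $\gamma=-m$. It also gives $K=nK_{\rm GD}$ whenever $n(c_1-m)\le c_1+\gamma$. For $\gamma\ge0$, the function $(L-c)(c+\gamma)/c^2$ is decreasing. In the remaining cases, the maximum in (4) is therefore at the crossing point $c=(nm+\gamma)/(n-1)$. Substitution gives the table. ∎

**Corollary 5 (Limit of LMI-based design).** *Consider a jump system*

$$\xi^{k+1}=A_{i_k}\xi^k+B_{i_k}w^k,\qquad v^k=C\xi^k,\qquad w^k=(\nabla f_i(v^k))_{i=1}^n$$

*of any order, whose matrices are Kronecker products with $I_p$. Suppose that $B_iw^k$ involves only $\nabla f_i(v^k)$. Suppose also that each block of the equilibrium $\xi^*$ is a fixed linear combination of $x^*$ and the $\nabla f_i(x^*)$, with $C\xi^*=x^*$. If the LMI of Hu et al. (2017, Theorem 1) for (2) and (3) is feasible at rate $\rho$, then $\rho^2\ge K/(K+1)$.*

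*Proof.* The cited theorem gives $\mathbb E\|\xi^k-\xi^*\|^2\le\operatorname{cond}(\tilde P)\rho^{2k}\|\xi^0-\xi^*\|^2$ throughout $\mathcal Q$, where the LMI solution $\tilde P$ is independent of $p$. Take $\xi^0=0$ and apply Theorem 3 with $b=1$ and $\tau=1/2$. Then $(1+1/K)^{-k}\le C'\rho^{2k}$ for all $k$, with $C'$ independent of $k$. ∎

We now compare these limits with known rates.

1. **(Gradient descent)** Its cost is $n/\log(1+1/K_{\rm GD})\le nK_{\rm GD}+n/2$. For $n=1$, it is exactly optimal among randomized methods, even those using higher derivatives. For $\gamma=L$ and $n\le\kappa$, it is optimal up to a factor $1+O(1/\kappa)$ as $\kappa\to\infty$. Sampling gives no asymptotic gain in this range.

2. **(SAGA)** For $\gamma=L$, Hu et al. obtain the cost $8(n+\kappa^2)$. Its order is optimal for $\kappa\lesssim n\lesssim\kappa^2$. It is too large by a factor of order $\kappa/n$ below this range, and of order $\log(n/\kappa^2)$ above it. For $\gamma=-m$ and $\gamma=0$, their linear dependence on $\kappa$ is necessary. The optimal costs for $1\ll n\ll\kappa$ are asymptotic to $\kappa/4$ and $\kappa$, respectively.

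3. **(Finito)** For $\gamma=L$, they certify $\rho^2=1-1/(3n)$ when $n\ge48\kappa^2$. By Corollary 5, this rate requires $K+1\le3n$. Table 1 then forces $n\ge(1/3-o(1))\kappa^2$ as $\kappa\to\infty$. Redesigning the method can improve only the constant in this big data condition.

4. **(SDCA)** Once the regularizer is absorbed into the components, their setting without individual convexity becomes $\mathcal Q(n,m,L+m,L-m)$. The crossing-point formula gives $K\sim\kappa^2$ for $1\ll\kappa\ll n$. Their cost $n+\kappa^2$ is therefore optimal, including its leading constant, for $\kappa\ll n\ll\kappa^2$.

### 4.3 Further Discussion on Smooth Components

Constraint (3) with $\gamma=L$ retains $L$-smoothness only for pairs of points that include $x^*$. To measure what is lost, let $\mathsf C_{\rm sm}$ be the optimal cost on the subclass where (2) holds and each $\nabla f_i$ is $L$-Lipschitz.

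**Theorem 6.** *There are absolute constants $c_0,C_0>0$ such that, whenever $\kappa\ge C_0\sqrt n$,*

$$c_0\sqrt n\,\kappa\le\mathsf C_{\rm sm}\le10\sqrt n\,\kappa.$$

At $n=\kappa$, the smooth class thus has cost $\Theta(\kappa^{3/2})$, while no argument from (2) and (3) can give less than $(1/4-o(1))\kappa^2$.

The upper bound uses the method and argument of Alacaoglu and Malitsky (2022). We include the short proof to show that monotonicity is needed only at $x^*$.

The lower bound follows the gated, geometrically weighted chains of Yue et al. (2023) and Peng et al. (2026). Peng et al. spread each hidden direction over all components, and we use this idea in the orthonormal form of Wu et al. (2026). The PL inequality does not imply (2), so the earlier bounds do not apply directly. Our addition is a radial gate that enforces (2).

## 5. Main Technical Proofs

Auxiliary symbols introduced within a subsection are local to it.

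### 5.1 Proof of the Upper Bound (Theorem 2)

Substitute $u=1/c$ in (4). Then $K$ is the maximum on $[1/L,1/m]$ of $\min\{F_1,F_2\}$, where

$$F_1(u)=n(Lu-1)(1-mu),\qquad F_2(u)=(Lu-1)(1+\gamma u).$$

The combination $F=(1-t)F_1+tF_2$ equals $\nu(Lu-1)(1-\mu u)$. For $\mu>0$, its maximum is $K_t$, so $K_t\ge K$.

At an interior maximizer $u_*$ of $\min\{F_1,F_2\}$, zero is a convex combination of the derivatives of the active functions. Hence some $t\in[0,1]$ gives $F(u_*)=K$ and $F'(u_*)=0$. If $\mu\le0$, then $F$ is convex with minimum $K>0$, which contradicts $F(1/L)=0$. Thus $\mu>0$ and $K_t=K$. If this $t$ equals $1$, approach it from below. This proves the first claim.

Now fix an admissible $t$. The weighted sum of (2) and (3) reads

$$n(1-t)\|\bar d\|^2+t\operatorname{avg}\|d_i\|^2\le\nu(L+\mu)\langle\bar d,e\rangle-\nu L\mu\|e\|^2.$$

Multiplying by $\alpha^2/(n(1-t))$ gives

$$2\alpha\langle\bar d,e\rangle\ge\alpha^2\|\bar d\|^2+qW(x),\qquad W(x):=\|e\|^2+P\operatorname{avg}\|d_i\|^2.\tag{7}$$

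The parameters satisfy

$$qP=\frac{\alpha^2t}{n(1-t)},\qquad\pi\beta=q,\qquad\alpha^2\frac{1-\pi}{n\pi}=qP(1-\beta).$$

Put $u_i=y_i-\nabla f_i(x^*)$. The search direction in (6) has mean $\bar d$ and variance $\frac{1-\pi}{n\pi}\operatorname{avg}\|d_i-u_i\|^2$. Each $u_i$ is replaced by $(1-\beta)u_i+\beta d_i$ with probability $\pi$. Conditionally on the current state,

$$\mathbb E\|e^+\|^2=\|e\|^2-2\alpha\langle\bar d,e\rangle+\alpha^2\|\bar d\|^2+qP(1-\beta)\operatorname{avg}\|d_i-u_i\|^2,$$

$$\mathbb E\operatorname{avg}\|u_i^+\|^2=(1-q)\operatorname{avg}\|u_i\|^2+q\operatorname{avg}\|d_i\|^2-q(1-\beta)\operatorname{avg}\|d_i-u_i\|^2.$$

Add $P$ times the second identity to the first. The last terms cancel, and (7) gives $\mathbb EV^+\le(1-q)V$.

Initialization costs $n$ calls and gives $V\le(1+PL^2)\|x^*\|^2$. An iteration costs $n\pi=q(K_t+n+t)\le n$ calls in expectation. Running $\lceil q^{-1}\log((1+PL^2)/\epsilon)\rceil$ iterations completes the proof. ∎

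### 5.2 Two Lemmas for the Lower Bounds

The first lemma is the standard random rotation argument (Woodworth and Srebro, 2016; Carmon et al., 2020).

**Lemma 7.** *Let $U:\mathbb R^{p_0}\to\mathbb R^p$ be a uniformly random linear isometry, with $p>p_0$. Fix a subspace $E\subset\mathbb R^{p_0}$ and a unit vector $u\perp E$. If $X\in\mathbb R^p$ depends only on $U|_E$ and on randomness independent of $U$, then*

$$\mathbb P\big(|\langle Uu,X\rangle|>\zeta\|X\|\big)\le\frac1{\zeta^2(p-p_0)}.$$

*Proof.* Given $U|_E$ and the independent randomness, $Uu$ is uniform on the unit sphere of $(UE)^\perp$. The conditional second moment of $\langle Uu,X\rangle$ is at most $\|X\|^2/(p-p_0)$. Apply Markov's inequality. ∎

**Lemma 8.** *Let $\phi:[0,\infty)\to[0,1]$ be continuous, convex and decreasing to zero. Suppose that for every $k$ and $\tau$ there is a distribution on instances with $x^*\ne0$ on which every method, with probability at least $1-\tau$, satisfies*

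$$\|x^s-x^*\|^2\ge(1-\tau)\phi(s)\|x^*\|^2\qquad(0\le s\le k).$$

*Then $\phi(N(\epsilon))\le\epsilon$.*

*Proof.* Let an $\epsilon$-accurate method make $Y$ calls, with $\mathbb EY\le N'$ on every instance. Discard the failure event and the event $Y>k$. Jensen's inequality gives

$$\epsilon\ge(1-\tau)\big(\mathbb E\phi(Y)-\tau-\phi(k)\big)\ge(1-\tau)\big(\phi(N')-\tau-\phi(k)\big).$$

Let $k\to\infty$, $\tau\to0$ and $N'\downarrow N(\epsilon)$. ∎

### 5.3 Proof of the Lower Bound (Theorem 3)

Like Guille-Escuret et al. (2022), we perturb a quadratic by terms with small values and substantial gradients. Our perturbation is related to the maximum of shifted linear forms used in nonsmooth lower bounds since Nemirovski and Yudin (1983). We use a median, which stays small when a method controls only a minority of the forms.

**Step 1: The construction.** Let $c$ attain (4). Choose $h>0$ with $e^{-(10k+2)h}\ge1-\tau$, and put

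$$\sigma=e^{-h}\sqrt K,\qquad K'=e^{-10h}K,\qquad\Delta_{\min}=(1+1/K')^{-k/2}.$$

Choose an integer $J$ with $e^{(3-J)h}<\Delta_{\min}$. The remaining constants will be fixed in this order: a small $\omega\in(0,1/2)$, then a large $\Lambda\ge2h$ and a small $\delta>0$, then a small $\zeta>0$, and finally a large $p$.

Draw a uniformly random orthonormal family in $\mathbb R^p$, with members

$$a_i/\sqrt n\quad\text{and}\quad z_{i,\ell,j}\qquad(1\le i\le n,\ \ 0\le\ell\le J,\ \ 1\le j\le2k+1).$$

Set $x^*=\operatorname{avg}a_i$, so that $\|x^*\|=1$. Write $r=\|x-x^*\|$.

Independently draw $\theta$ uniformly from $[0,1]$. Define

$$R_\ell=e^{-\ell h},\qquad\theta_\ell=(\theta+1-\ell)h\quad(0\le\ell\le J),\qquad\theta_{-1}=\Lambda+\theta h.$$

Let $\Theta$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, with $0\le\Theta'\le1$. With the convention $\log0=-\infty$, put

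$$\Theta_\ell(x)=\Theta\Big(\frac{\log r-\theta_\ell}{\omega h}\Big)\quad(-1\le\ell\le J),\qquad\chi_\ell=\Theta_\ell-\Theta_{\ell-1}\quad(0\le\ell\le J).$$

Then $\chi_\ell\ge0$, $\sum_\ell\chi_\ell\le1$, and $r\ge R_\ell$ on the support of $\chi_\ell$. At any point, at most one $\nabla\Theta_\ell$ is nonzero, and its norm is at most $1/(\omega hr)$.

Let $\xi_1,\dots,\xi_{2k+1}$ be independent variables with a smooth density supported in $[-\delta/8,\delta/8]$. Define the smoothed medians

$$M_{i,\ell}(x)=\mathbb E_\xi\operatorname{med}_{1\le j\le2k+1}\big\{\langle z_{i,\ell,j},x\rangle+j\delta+\xi_j\big\}.$$

Put $\eta=(2k+3)\delta$. Let $\psi$ be smooth with $0\le\psi'\le1$, with $\psi(u)=u$ for $|u|\le\eta$, and with $\psi'(u)=0$ for $|u|\ge2\eta$. The components are

$$f_i(x)=c\Big[\tfrac12\|x\|^2-(1-\Theta_{-1}(x))\langle a_i,x\rangle-\sigma\sum_{\ell=0}^J\chi_\ell(x)R_\ell\,\psi(M_{i,\ell}(x))\Big].\tag{8}$$

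They are $C^\infty$. All cutoffs vanish near $x^*$, so $\nabla f_i(x^*)=c(x^*-a_i)$. These vectors sum to zero and have norm $c\sqrt{n-1}$.

**Step 2: The constraints hold.** Differentiating (8) gives

$$d_i=ce-c\sigma Z_i+E_i,\qquad Z_i=\sum_\ell\chi_\ell R_\ell\,\psi'(M_{i,\ell})\nabla M_{i,\ell},$$

where

$$E_i=c\Big[\Theta_{-1}a_i+\langle a_i,x\rangle\nabla\Theta_{-1}-\sigma\sum_\ell R_\ell\,\psi(M_{i,\ell})\nabla\chi_\ell\Big].$$

The median is almost surely attained at a unique index $j(\xi)$, and $\nabla M_{i,\ell}=\mathbb E_\xi z_{i,\ell,j(\xi)}$. Hence the $Z_i$ are mutually orthogonal and $\|Z_i\|\le r$.

Every $z_{i,\ell,j}$ is orthogonal to $x^*$, so

$$\langle\nabla M_{i,\ell},e\rangle=M_{i,\ell}-\mathbb E_\xi\big[j(\xi)\delta+\xi_{j(\xi)}\big].$$

This has absolute value at most $3\eta$ wherever $\psi'(M_{i,\ell})\ne0$. Since $Z_i=0$ for $r<R_J$,

$$|\langle Z_i,e\rangle|\le(3\eta/R_J)\,r^2.$$

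The first two terms of $E_i$ vanish unless $r\ge e^{\Lambda-h}\ge1$, in which case $\|x\|\le2r$. The last vanishes unless $r\ge R_J$. Using $|\psi|\le2\eta$, we get

$$\|E_i\|\le c\Big[\sqrt n\Big(1+\frac2{\omega h}\Big)e^{h-\Lambda}+\frac{4\sigma\eta}{\omega hR_J}\Big]r.$$

Orthogonality also gives $\|\operatorname{avg}Z_i\|^2\le r^2/n$. As $\Lambda\to\infty$ and $\delta\to0$, we therefore have

$$\begin{aligned}\langle d_i+\gamma e,Le-d_i\rangle&\ge\big[(c+\gamma)(L-c)-c^2\sigma^2-o(1)\big]r^2,\\ \langle\bar d-me,Le-\bar d\rangle&\ge\big[(c-m)(L-c)-c^2\sigma^2/n-o(1)\big]r^2.\end{aligned}$$

The error terms are uniform in $x$, $\theta$, $p$ and the orthonormal family. Because $\sigma^2<K$, both brackets are positive for suitable $\Lambda$ and $\delta$. Every realization of (8) then belongs to $\mathcal Q$.

**Step 3: A regular query reveals at most one new vector.** Define

$$v_{i,\ell,j}=a_i+\sigma R_\ell z_{i,\ell,j}.$$

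For a set $S$ of triples $(i,\ell,j)$, let $x_S^*$ be the component of $x^*$ orthogonal to the vectors $v_{i,\ell,j}$ indexed by $S$. Put $\Delta_S=\|x_S^*\|$ and

$$T_i(S)=\frac1n+\sum_{(\ell,j):\,(i,\ell,j)\in S}\frac1{\sigma^2R_\ell^2},\qquad T(S)=\sum_iT_i(S).$$

The squared distance from $a_i$ to the span of its own vectors in $S$ is

$$\min_{(b_{\ell j})}\Big[n\Big(1-\sum b_{\ell j}\Big)^2+\sum b_{\ell j}^2\sigma^2R_\ell^2\Big]=\frac1{T_i(S)}.$$

Different components occupy orthogonal subspaces. With Cauchy–Schwarz, this gives

$$\Delta_S^2=\frac1{n^2}\sum_i\frac1{T_i(S)}\ge\frac1{T(S)},\qquad T(\emptyset)=1.\tag{9}$$

Call $x$ *$S$-regular* if both of the following hold:

- **(a)** $|\log r-\theta_\ell|>\omega h$ for $-1\le\ell\le J$.
- **(b)** $|\langle u,x\rangle|\le\zeta\|x\|$ for $u=x_S^*/\Delta_S$ and for each $u=z_{i,\ell,j}$ with $(i,\ell,j)\notin S$.

A *label* is either the symbol "far" or a tuple $(i,\ell,A,\varrho)$, where $0\le\ell\le J$, $A\subseteq\{1,\dots,2k+1\}$ and $1\le\varrho\le|A|$. The *model* of "far" is $\frac c2\|x\|^2$. The model of a tuple is

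$$\frac c2\|x\|^2-c\,\mathbb E_\xi\operatorname{ord}_\varrho\big\{\langle v_{i,\ell,j},x\rangle+\sigma R_\ell(j\delta+\xi_j):j\in A\big\},\tag{10}$$

where $\operatorname{ord}_\varrho$ is the $\varrho$-th smallest entry. The tuple *names* the triples $(i,\ell,j)$ with $j\in A$. A model depends on the random instance only through the vectors $v_{i,\ell,j}$ named by its label.

**Claim.** *For sufficiently small $\zeta$, the following holds. Suppose $|S|\le k$, $\Delta_S\ge\Delta_{\min}$, and $x$ is $S$-regular. Then $r\ge e^{-h}\Delta_S$. Each $f_i$ agrees near $x$ with the model of a label that names at most one triple outside $S$. If the label is $(i,\ell,A,\varrho)$, then $\sigma^2R_\ell^2\ge K'\Delta_S^2$.*

To prove this, choose $\zeta$ with

$$2\zeta\le(1-e^{-h})\Delta_{\min},\qquad\zeta(1+e^{\Lambda+h})\le\delta/8.$$

If $\|x\|\ge2$, then $r\ge1\ge\Delta_S$. Otherwise, projecting on $x_S^*$ gives $r\ge\Delta_S-2\zeta\ge e^{-h}\Delta_S$. The choice of $J$ now implies $\log r>\theta_J$.

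Let $\ell\ge-1$ be the smallest index with $\log r>\theta_\ell$. By (a), all cutoffs are constant near $x$. If $\ell=-1$, the label "far" applies. Otherwise $\chi_\ell=1$ near $x$, while $\Theta_{-1}$ and the other $\chi_{\ell'}$ vanish. For $\ell\ge1$, we have $R_\ell\ge e^{-3h}r\ge e^{-4h}\Delta_S$. For $\ell=0$, we have $R_0=1\ge\Delta_S$. In both cases $\sigma^2R_\ell^2\ge K'\Delta_S^2$.

Put $y_j=\langle z_{i,\ell,j},x\rangle+j\delta$, and let $\bar y$ be the median of these numbers. Call $j$ *fresh* if $(i,\ell,j)\notin S$. Since $\|x\|\le1+e^{\Lambda+h}$, condition (b) gives $|y_j-j\delta|\le\delta/8$ for fresh $j$. At least $k+1$ indices are fresh, so $0\le\bar y\le(2k+2)\delta$. Hence $|M_{i,\ell}|<\eta$ near $x$, and $\psi$ acts there as the identity.

Let $A=\{j:|y_j-\bar y|\le\delta/3\}$. Two fresh values differ by at least $3\delta/4$, so $A$ contains at most one fresh index.

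Move $x$ by at most $\delta/32$ and add any allowed $\xi$. Each entry, and hence the median, moves by less than $\delta/6$. Every entry outside $A$ therefore stays strictly on its original side of the median. The median is thus an order statistic of fixed rank $\varrho$ among the entries in $A$. Moving $\langle a_i,x\rangle$ inside this order statistic turns (8) into (10). This proves the claim.

**Step 4: All queries are regular.** Let $\Sigma$ be the set of label sequences of length at most $k$. Its size depends only on $n$, $J$ and $k$.

For $\lambda\in\Sigma$, simulate the method by answering its successive calls with the models in $\lambda$, whether or not they are correct. Let $X(\lambda)$ be the next point it chooses, and let $S(\lambda)$ be the set of named triples. Then $X(\lambda)$ depends only on the seed and the vectors $v_{i,\ell,j}$ indexed by $S(\lambda)$. This remains true when the answers include all derivatives.

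For fixed $\lambda$, the pair $(X(\lambda),x^*)$ is independent of $\theta$. Condition (a) therefore fails with probability at most $2\omega(J+2)$. Set

$$\omega=\frac{\tau}{4(J+2)|\Sigma|},$$

which does not depend on $\Lambda$, $\delta$, $\zeta$ or $p$.

Each vector in (b) is a fixed linear combination of the random orthonormal family, and is orthogonal to all named vectors. By Lemma 7, for large $p$, condition (b) fails with probability at most $\tau/(2|\Sigma|)$. A union bound shows that, with probability at least $1-\tau$, every $X(\lambda)$ is $S(\lambda)$-regular. We work on this event.

**Step 5: The error recursion.** We show by induction that the first $s\le k$ true answers are those of some $\lambda_s\in\Sigma$, and that $S_s=S(\lambda_s)$ satisfies

$$|S_s|\le s,\qquad T(S_s)\le(1+1/K')^s.$$

This holds for $s=0$. If it holds at $s$, then $x^s=X(\lambda_s)$ is $S_s$-regular, and (9) gives $\Delta_{S_s}\ge\Delta_{\min}$. For $s<k$, the claim supplies the next label. That label adds at most one triple and increases only one $T_i$, by at most

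$$\frac1{K'\Delta_{S_s}^2}\le\frac{T(S_s)}{K'}.\tag{11}$$

This completes the induction.

Now consider a block of at most $b\le n$ calls, starting with total $T$. After $j<b$ of these calls, at least $n-j$ of the $T_i$ are unchanged, and they sum to at most $T$. By (9) and Cauchy–Schwarz, the current $\Delta^2$ is at least $(1-j/n)^2/T$. Summing the left side of (11) shows that the block multiplies $T$ by at most $1+H_b/K'$. Therefore

$$\|x^s-x^*\|^2\ge e^{-2h}(1+H_b/K')^{-\lceil s/b\rceil}\ge e^{-(10k+2)h}(1+H_b/K)^{-\lceil s/b\rceil}.$$

The choice of $h$ proves the theorem. ∎

### 5.4 Proof of the Optimal Cost Formula (Theorem 1)

Apply Theorem 3 and Lemma 8 with $\phi(s)=(1+H_b/K)^{-(s+b-1)/b}$. This gives

$$\mathsf C\ge\frac b{\log(1+H_b/K)}\qquad(1\le b\le n).\tag{12}$$

The case $b=1$ and Theorem 2 prove Statement 1.

Put $B=n/K$. Statement 1 gives $1\le\mathsf C/K\le1+2B$. This proves Statement 2 for bounded $B$, including the limit $B\to0$. It remains to treat $B\to\infty$.

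For the lower bound, take $b=\lceil(1-1/\log B)n\rceil$. Then $H_b\le n\log^2B$, and (12) gives $\mathsf C\ge(1-o(1))n/\log B$.

For the upper bound, we use SVRG-type epochs, as Hannah et al. (2018) do. Fix an admissible $t$ and $0<\lambda<1/9$. From a point $\tilde x$, run (6) with $y_i=\nabla f_i(\tilde x)$, $\beta=0$, $\pi=1-t$ and stepsize $\lambda\alpha$. The variance term is now

$$\lambda^2qP\operatorname{avg}\|\nabla f_i(x)-\nabla f_i(\tilde x)\|^2\le2\lambda^2q\big(W(x)+W(\tilde x)\big).$$

By (7),

$$\mathbb E\|e^+\|^2\le\|e\|^2-\tfrac12\lambda qW(x)+2\lambda^2qW(\tilde x).\tag{13}$$

Let $M=\lceil2\log(1/\lambda)/(\lambda q)\rceil$. Since $W(x)\ge\|e\|^2$, after $M$ iterations we have $\mathbb E\|e\|^2\le5\lambda W(\tilde x)$. Choose $\tilde x^+$ uniformly among iterates $M,\dots,2M-1$. Summing (13) over these iterates gives

$$\mathbb EW(\tilde x^+)\le\Big(\frac{10}{qM}+4\lambda\Big)W(\tilde x)\le9\lambda W(\tilde x).$$

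For $\kappa\ge2$, we have $K_t+\nu=K_t(L+\mu)^2/(L-\mu)^2\le9K_t$. Since $q\le1$, an epoch costs at most

$$n+2Mq(K_t+\nu)\le n+54K_t\lambda^{-1}\log(1/\lambda)$$

calls in expectation. Repeat the epochs, and then let $K_t\to K$. We obtain

$$\mathsf C\le\frac{n+54K\lambda^{-1}\log(1/\lambda)}{\log(1/(9\lambda))}.$$

The choice $\lambda=B^{-1}\log^2B$ gives $\mathsf C\le(1+o(1))n/\log B$. All error terms depend only on $B$. ∎

### 5.5 Proof for Smooth Components (Theorem 6)

**Upper bound.** Assume $\kappa\ge2\sqrt n$. Put $\pi=1/(2n)$ and $\alpha=1/(2L\sqrt n)$. Starting from $x=\tilde x=0$, draw $i$ uniformly and set

$$\bar x=(1-\pi)x+\pi\tilde x,\qquad x'=\bar x-\alpha\nabla g(\tilde x),\qquad x^+=x'-\alpha\big(\nabla f_i(x')-\nabla f_i(\tilde x)\big).$$

With probability $\pi$, replace $\tilde x$ by $x^+$ and recompute $\nabla g(\tilde x)$. An iteration costs $5/2$ calls in expectation. We have the identity

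$$\|x^+-x^*\|^2=\|\bar x-x^*\|^2-\|\bar x-x'\|^2+2\langle x^+-\bar x,x'-x^*\rangle+\|x^+-x'\|^2.$$

Here $\mathbb E(x^+-\bar x)=-\alpha\nabla g(x')$, and smoothness gives $\|x^+-x'\|^2\le\frac\pi2\|x'-\tilde x\|^2$. The difference of the first two terms on the right is affine in $\bar x$. With $\tilde e=\tilde x-x^*$, it follows that

$$\begin{aligned}\mathbb E\|e^+\|^2&\le(1-\pi)\|e\|^2+\pi\|\tilde e\|^2-2\alpha m\|x'-x^*\|^2-(1-\pi)\|x-x'\|^2-\tfrac\pi2\|\tilde x-x'\|^2\\&\le(1-\pi)\|e\|^2+\pi\|\tilde e\|^2-\tfrac{\alpha m}2\big(\|e\|^2+\|\tilde e\|^2\big).\end{aligned}$$

The second line uses $\alpha m\le\pi/2\le1-\pi$. Thus $(1-\pi)\|e\|^2+\|\tilde e\|^2$ contracts in expectation by the factor $1-\alpha m/2$. This gives $\mathsf C_{\rm sm}\le5/(\alpha m)=10\sqrt n\,\kappa$.

**The hard instance.** Fix three smooth radial functions on $\mathbb R^p$, with profiles independent of $p$:

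- $\chi$ is nonincreasing in $\|z\|$, equals $1$ for $\|z\|\le2$, and vanishes for $\|z\|\ge3$.
- $\Gamma$ is nonincreasing in $\|z\|$, equals $1$ for $\|z\|\le1/4$, and vanishes for $\|z\|\ge1/2$.
- $\Psi$ has gradient $\psi(\|z\|)z$, where $0\le\psi\le1$, $\psi=0$ on $[0,3/2]$, and $\psi=1$ on $[2,\infty)$.

Put $\Phi_v(z)=\chi(z)(\frac12\|z\|^2-\langle v,z\rangle-8)$. This is affine in $v$, and it is nonpositive when $\|v\|=1$.

Let $\ell=c_1L/\sqrt n$ for a small absolute constant $c_1$, and let $T=\ell/(292m)$. Choosing $C_0$ large ensures $T\ge1$. For a horizon $k$, draw uniformly random orthonormal vectors $w_{ij}\in\mathbb R^p$, with $1\le i\le n$ and $1\le j\le k+1$. For $x=(x_1,\dots,x_{k+1})\in(\mathbb R^p)^{k+1}$, put

$$u_j=\frac1{\sqrt n}\sum_iw_{ij},\qquad R_j=e^{-(j-1)/T},\qquad z_j=x_j/R_j.$$

Set $G_1=1$ and $G_j=\Gamma(z_{j-1}-u_{j-1})$ for $j>1$. Define

$$f_i(x)=\ell\sum_jR_j^2\big[\Psi(z_j)+G_j\,\Phi_{\sqrt n\,w_{ij}}(z_j)\big].$$

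The Hessian is block tridiagonal, and each block has norm $O(\ell\sqrt n)$ with an absolute constant. Hence $f_i$ is $L$-smooth for small $c_1$.

**Verification of (2).** The average $g$ has the same form, with $\Phi_{u_j}$ in block $j$. The signs of the radial derivatives give

$$\nabla_jg=\ell R_j\big[A_j(z_j-u_j)+B_jz_j\big],\qquad0\le A_j,B_j\le C_1,$$

for an absolute constant $C_1$. Moreover:

- $B_j=0$ if $\|z_j\|\le3/2$, and $B_j\ge1$ if $\|z_j\|\ge2$.
- $A_j\ge1$ if $G_j=1$ and $\|z_j\|\le2$.

In particular, $x^*=(R_ju_j)_j$ is stationary. Write $e_j=x_j-x_j^*$, $I_j=\langle\nabla_jg,e_j\rangle$ and $I=\sum_jI_j$. For $\|z\|\ge3/2$ and $\|u\|=1$,

$$\langle z,z-u\rangle\ge\max\{\|z\|^2/3,\ \|z-u\|^2/2\}.$$

It follows that $I_j\ge0$ and $\|\nabla g\|^2\le6C_1\ell I$. It also follows that $I_j\ge\frac\ell2\|e_j\|^2$ whenever $G_j=1$ or $\|z_j\|\ge2$.

Any remaining block has $\|e_j\|\le3R_j$ and comes after the first index $j_0$ with $\|z_{j_0}-u_{j_0}\|>1/4$. The total squared error of these blocks is at most

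$$9\sum_{j>j_0}R_j^2\le\tfrac92TR_{j_0}^2\le72T\|e_{j_0}\|^2.$$

Since $G_{j_0}=1$, we conclude that $\|e\|^2\le146TI/\ell=I/(2m)$. For $c_1\le1/(12C_1)$, this gives $\|\nabla g\|^2+mL\|e\|^2\le LI$, which implies (2).

**Number of calls.** Divide the calls into rounds of $b=\lceil n/2\rceil$. A call to $f_i$ in round $j$ reveals $w_{ij}$. At the end of that round, reveal all of $w_{1j},\dots,w_{nj}$.

Before any call in round $j$, the unrevealed part of each $u_{j'}$ with $j'\ge j$ has norm at least $1/\sqrt2$. Let $\hat u_{j'}$ be its unit direction, and suppose that

$$|\langle\hat u_{j'},z_{j'}\rangle|\le\|z_{j'}\|/10\qquad(j'\ge j).\tag{14}$$

Then $\|z_{j'}-u_{j'}\|>1/2$. This is clear if $\|z_{j'}\|>2$, and otherwise follows from $1/\sqrt2-1/5>1/2$. All $G_{j'}$ with $j'>j$ therefore vanish near the query. The answer depends only on $w_{ij}$ and the previously revealed vectors.

For each fixed sequence of at most $k$ component indices, simulate the method using those indices and setting these later gates to zero. Each simulated point depends only on the seed and the revealed vectors. By Lemma 7 and a union bound, for large $p$ all simulated points satisfy (14) with probability at least $1-\tau$. On this event, induction shows that the true run is one of the simulations.

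Block $j=\lfloor s/b\rfloor+1$ then gives

$$\|x^s-x^*\|^2\ge\tfrac14e^{-2s/(bT)}\qquad(0\le s\le k).$$

Also, $\|x^*\|^2\le1+T/2$. Apply Lemma 8 to the smooth class with $\phi(s)=e^{-2s/(bT)}/(4+2T)$. This yields

$$\mathsf C_{\rm sm}\ge\frac{bT}2\ge\frac{c_1}{1168}\sqrt n\,\kappa.\qquad∎$$

## 6. Conclusion and Future Work

The two quadratic constraints determine a single number $K$. It is both the largest noise-to-signal ratio that they permit and the value of the best choice of multipliers. The first description gives a lower bound for all randomized methods, and the second gives a method whose cost is within $n+1$ of it. Substantially faster certificates require further information about the functions. Three questions remain.

**The intermediate regime.** When $n$ and $K$ are comparable, we have determined the cost only up to a constant factor. Its exact value is open.

**Constraints between two iterates.** The upper bound in Theorem 6 uses the Lipschitz inequality only between the current query and one stored point. Adding that constraint to the jump system LMI may reveal the sharp constant for smooth components.

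**Fixed dimension.** Our union bounds need a very large dimension. We do not know how large $p$ must be, for a given number of calls, for the same limits to hold.
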